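\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newcommand{\bds}[1]{\boldsymbol{#1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tw}{tw}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Strategic Growth with Decreasing Marginal Impatience:\\
The Price of Precommitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how inefficient a stationary precommitment equilibrium can be in the growth game of Alcal\'a, Tohm\'e and Dab\'us (2016), where utility, discount factors and technology are increasing and concave. Inefficiency is the largest factor by which some feasible allocation can be scaled down while leaving every agent as well off as in equilibrium. Under constant discounting this factor is one. With at most $n$ agents and discount factors at most $1-1/H$, we show that its worst case is $\min\{n,\log^*H\}$ up to an absolute additive constant, where $\log^*$ is the iterated logarithm. For every neoclassical technology, there are identical agents who waste a fraction of their consumption arbitrarily close to $1-1/n$. Stationarity is essential: from a large initial stock, two agents can waste a factor of order $H^{1/3}$.
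\end{abstract}

\section{Introduction}

We study the welfare properties of precommitment equilibria in a one-sector growth game with recursive preferences. The model is that of Alcal\'a, Tohm\'e and Dab\'us (2016), henceforth ATD. Agents consume out of a common stock, and each agent's discount factor rises with her own consumption. ATD characterize the stationary equilibrium in precommitment (open-loop) strategies and use it as the benchmark for Markovian play. They make no claim about its Pareto efficiency. A welfare theorem would be the natural strengthening of their results, since it holds when discount factors are constant. We determine how much of such a theorem survives.

We say that an equilibrium wastes a factor $\gamma$ if some feasible allocation, after all consumption in it is divided by $\gamma$, still gives every agent her equilibrium utility. Our first result is a family of examples. For every neoclassical technology and every $\gamma<n$, there are $n$ identical agents who satisfy the assumptions of ATD and whose only stationary equilibrium with positive consumption for all wastes a factor $\gamma$. No stationary equilibrium wastes more than $n$. For the two agents of ATD, the worst case is therefore a loss of one half of all consumption.

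The loss comes from a failure to take turns. An agent who consumes a little more than in equilibrium can be far more patient. She cannot reach that level alone, because the others have committed to their shares. If agents are served one after another, each of them reaches it. Waiting is costly, however, so each turn must be exponentially longer than all earlier turns together. Discount factors bounded by $1-1/H$ leave room for only about $\log^*H$ turns.

Our second result is that no other arrangement does substantially better. Under the assumptions of ATD, a stationary equilibrium wastes at most $\log^*H+168$, whatever the technology and the number of agents. The main difficulty is that a planner can accumulate capital and so enlarge future consumption. We show that, once accumulation has raised output appreciably, most agents could have financed their scaled-down future consumption alone. In equilibrium, that future cannot be worth much to them.

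Section \ref{sec:env} presents the model and the main theorem. Section \ref{sec:stat} collects facts about stationary equilibria. Section \ref{sec:lower} constructs the examples, and Section \ref{sec:upper} proves the upper bound and shows that it fails for nonstationary equilibria. Section \ref{sec:concl} concludes.

\subsection{Related Literature}

The efficiency of open-loop exploitation of a common resource under constant discounting goes back to Chiarella, Kemp, Long and Okuguchi (1984). Amir and Nannerup (2006) establish it in the discrete-time Levhari--Mirman model, and conclude that making agents commit would improve welfare. Lucas and Stokey (1984) and Epstein (1987) study efficient allocations among agents with recursive utility, emphasizing increasing marginal impatience. The decreasing case is studied for a single agent by Mantel (1999) and Das (2003).

The gains from trade used here are of a known kind. Lehrer and Pauzner (1999) show that players with different discount factors gain by trading payoffs over time. Kochov and Song (2023), the closest work in this respect, show for repeated games with recursive utility that the required differences in patience can be created by play itself. Our question is how large such gains can be at a Nash equilibrium of a production economy, where each agent is free to save and the marginal rates of substitution of all agents are already equal.

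Our measure is a version, applied to consumption, of the reciprocal of Debreu's (1951) coefficient of resource utilization. Its worst case is a price of anarchy in the sense of Koutsoupias and Papadimitriou (1999). Ba\c{s}ar and Zhu (2011) study prices of anarchy in differential games, and Kulkarni (2019) in concave games with a shared constraint. Both compare sums of payoffs, whereas we require that no agent lose. We know of no earlier bound for growth games with endogenous discounting.

\section{The Environment}
\label{sec:env}

Agent $i=1,\ldots,n$ values a bounded nonnegative sequence $\bds c=\{c_t\}_{t\ge0}$ by
\[
\W^i(\bds c)=\sum_{t=0}^\infty D_t\,u_i(c_t),\qquad D_t:=\prod_{s<t}\alpha_i(c_s).
\]
An \emph{economy} consists of such preferences and a production function $f$, subject to the assumptions of ATD. All functions are continuous on $\mathbb R_+$ and $C^2$ on $\mathbb R_{++}$.
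\begin{enumerate}[label=(U\arabic*)]
\item $\alpha_i''<0<\alpha_i'$.
\item $\alpha_i(0)>0$ and $\bar\alpha_i:=\sup\alpha_i<1$.
\item $u_i''<0<u_i'$.
\item $u_i(0)=0$, $u_i'(0^+)=\infty$ and $u_i'(\infty)=0$.
\end{enumerate}
\begin{enumerate}[label=(T\arabic*)]
\item $f''<0<f'$.
\item $f(0)=0$, $f'(0^+)>\max_i1/\alpha_i(0)$ and $f'(\infty)<1$.
\end{enumerate}
The \emph{horizon} of the economy is $\max_i1/(1-\bar\alpha_i)$. A \emph{neoclassical technology} is a function $f$ with (T1), $f(0)=0$ and $f'(0^+)>1>f'(\infty)$.

A profile $(\bds c^1,\ldots,\bds c^n)$ with aggregate $C_t:=\sum_ic^i_t$ is \emph{feasible from $k_0$} if there are $k_t\ge0$ with $C_t+k_{t+1}\le f(k_t)$ for all $t$. The feasible set is convex, uniformly bounded and compact in the product topology, and each $\W^i$ is continuous and strictly increasing on it.

A feasible profile is a \emph{precommitment equilibrium} if no agent can gain by changing her own sequence while keeping the profile feasible. This is the game defined by problem (SP$_i'$) in Section 4.1 of ATD, in which income shares impose no separate constraint. An equilibrium from $\bar k$ is \emph{stationary} if each agent consumes a constant $\bar c^i>0$ and $\bar C:=\sum_i\bar c^i=f(\bar k)-\bar k$.

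\begin{defn}
The \emph{waste factor} of an equilibrium $(\bds c^i)$ from $k_0$ is the supremum of the numbers $\gamma$ for which there is a profile $(\bds z^i)$ such that
\begin{equation}
\label{eq:waste}
\W^i(\bds z^i)\ge\W^i(\bds c^i)\ \text{ for all } i,\qquad (\gamma\bds z^i)\ \text{ is feasible from } k_0.
\end{equation}
\end{defn}

Let $\Gamma(n,H)\ge1$ be the least upper bound on the waste factors of stationary equilibria, over all economies with at most $n$ agents and horizon at most $H$. Put $\tw(0)=1$ and $\tw(j+1)=2^{\tw(j)}$, and let $\log^*H$ be the least $j$ with $\tw(j)\ge H$.

\begin{thrm}
\label{thm:main}
For all $n\ge1$ and $H>1$,
\[
\min\{n-1,\ \log^*H-6\}\ \le\ \Gamma(n,H)\ \le\ \min\{n,\ \log^*H+168\}.
\]
Moreover, $\Gamma(n,H)\to n$ as $H\to\infty$.
\end{thrm}

\section{Stationary Equilibria}
\label{sec:stat}

Fix $\bar k>0$ and $\bar c^i>0$ with $\bar C=f(\bar k)-\bar k$. Define
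\[
\bar\W^i:=\frac{u_i(\bar c^i)}{1-\alpha_i(\bar c^i)},\qquad
\phi_i(c):=u_i(c)-(1-\alpha_i(c))\bar\W^i,\qquad p_i:=\phi_i'(\bar c^i).
\]
The function $\phi_i$ is concave and increasing, and vanishes at $\bar c^i$. Since $\sum_tD_t(1-\alpha_i(c_t))=1$,
\begin{equation}
\label{eq:identity}
\W^i(\bds c)-\bar\W^i=\sum_tD_t\,\phi_i(c_t).
\end{equation}
Put $g(b):=f(\bar k+b)-f(\bar k)$ and $b_t:=k_t-\bar k$. Feasibility from $\bar k$ then reads
\begin{equation}
\label{eq:feas}
b_0=0,\qquad b_t\ge-\bar k,\qquad C_t-\bar C\le g(b_t)-b_{t+1}.
\end{equation}
Agent $i$ can consume $\bar c^i-b$ at date $0$ and $\bar c^i+g(b)$ at date $1$, for small $b$ of either sign. Differentiating \eqref{eq:identity} at $b=0$ shows that a stationary equilibrium satisfies
\begin{equation}
\label{eq:euler}
\alpha_i(\bar c^i)=\frac1{f'(\bar k)}=:\beta\quad\text{for all } i.
\end{equation}
We write $r:=1-\beta$ throughout. In the notation of ATD, with derivatives taken at the stationary point,
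\[
\delta_i:=\frac{\alpha_i'}{\alpha_i},\qquad \omega_i:=\delta_i-\frac{\phi_i''}{\phi_i'},\qquad \eta_i:=\delta_i(f'-1)+\frac{f''}{f'}.
\]
They call the equilibrium \emph{locally regular} if all $\eta_i<0$.

Because $\W^i$ need not be concave, first-order conditions do not ensure an equilibrium. We use a sufficient condition in the style of Leitmann and Stalford (1971). Let $\pi(a):=\sup_{b\ge-\bar k}\{a\,g(b)-b\}$.

\begin{lemm}
\label{lem:verify}
Suppose that for all $i$ and all $c\ge0$,
\begin{equation}
\label{eq:verify}
p_i\,\pi(\alpha_i(c))\le u_i(\bar c^i)+u_i'(\bar c^i)(c-\bar c^i)-u_i(c).
\end{equation}
Then the constant profile $(\bar c^i)$ is a precommitment equilibrium from $\bar k$.
\end{lemm}

\begin{proof}
By concavity of $\alpha_i$, the right side of \eqref{eq:verify} is at most $p_i(c-\bar c^i)-\phi_i(c)$. Along a deviation of agent $i$, \eqref{eq:feas} therefore gives
\[
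\phi_i(c_t)/p_i\le g(b_t)-b_{t+1}-\pi(\alpha_i(c_t))\le g(b_t)-\alpha_i(c_t)g(b_{t+1}).
\]
Multiply by $D_t$ and sum. The right side telescopes to $g(b_0)=0$, so $\W^i(\bds c)\le\bar\W^i$ by \eqref{eq:identity}.
\end{proof}

Let $s_i:=\bar c^i/\bar C$ denote consumption shares.

\begin{prop}
\label{prp:n}
The waste factor of a stationary equilibrium is at most $1/\max_is_i$, hence at most $n$.
\end{prop}

\begin{proof}
Let \eqref{eq:waste} hold and put $C_t=\gamma\sum_jz^j_t$. By convexity, the aggregate $s_iC_t+(1-s_i)\bar C$ is feasible. So agent $i$ can deviate to $s_iC_t\ge s_i\gamma z^i_t$. Since $\bds z^i\ne0$, this would be profitable if $s_i\gamma>1$.
\end{proof}

\section{Wasteful Equilibria}
\label{sec:lower}

\begin{thrm}
\label{thm:lower}
Let $f$ be a neoclassical technology and let $n\ge2$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For every $\gamma\in[1,n)$ there is an economy with technology $f$ and $n$ identical agents that has exactly one stationary equilibrium. This equilibrium is locally regular, and its waste factor is at least $\gamma$.
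\item The same holds for $\gamma=n-1$ with heterogeneous agents and horizon at most $\tw(n+4+\kappa)$. The integer $\kappa\ge0$ depends only on $f$, and $\kappa=0$ for $f(k)=2\sqrt k$.
\end{enumerate}
\end{thrm}

\subsection{Preferences}

Choose $a_0\in[\frac12,1)$ with $a_0f'(0^+)>1$. For $a\in[a_0,1]$, let $k(a)$ solve $af'(k)=1$, and put
\[
M:=\max_{a\in[a_0,1]}\frac1{2a^3|f''(k(a))|},\qquad C_*:=f(k(a_0))-k(a_0)>0.
\]
For $f(k)=2\sqrt k$ we take $a_0=\frac12$, which gives $k(a)=a^2$, $M=1$ and $C_*=\frac34$.

The construction has parameters $\varepsilon_1,\ldots,\varepsilon_n\in(0,1)$, $\nu\in(0,1]$ and $r>0$. Set
\[
\varepsilon:=\min_i\varepsilon_i,\quad \gamma:=\sum_i(1-\varepsilon_i),\quad \bar k:=k(1-r),\quad \zeta:=\frac{f(\bar k)-\bar k}{\gamma},\quad \bar c^i:=(1-\varepsilon_i)\zeta.
\]
We require
\begin{equation}
\label{eq:small}
r\le(1-a_0)\varepsilon,\qquad 8Mr^2\le\zeta\varepsilon^3.
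\end{equation}
Since $f(k)-k$ increases where $f'>1$, we have $\zeta\ge C_*/n$, so \eqref{eq:small} holds for all small $r$. Define
\begin{equation}
\label{eq:prefs}
u_i(c):=\sqrt{c/\zeta},\qquad \alpha_i(c):=1-r\,\frac{\psi(c/\zeta)}{\psi(1-\varepsilon_i)},
\end{equation}
where
\[
\psi(y):=\tfrac12\Big(1-y+\sqrt{(1-y)^2+\nu^2}+\nu\Big)
\]
is a smooth version of $\max\{1-y,0\}$. Thus agent $i$ has discount factor $\beta$ at $\bar c^i$, and a discount factor close to one at $\zeta$ if $\nu$ is small.

\begin{lemm}
\label{lem:example}
Under \eqref{eq:small}, the preferences \eqref{eq:prefs} and the technology $f$ form an economy with horizon at most $4/(r\nu)$, and
\begin{equation}
\label{eq:alphas}
\alpha_i(0)\ge1-r/\varepsilon_i,\qquad \alpha_i(\zeta)\ge1-r\nu/\varepsilon_i.
\end{equation}
Its only stationary equilibrium is $(\bar c^i,\bar k)$, and this equilibrium is locally regular.
\end{lemm}

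The proof is in Appendix \ref{app:lower}. The idea is that for small $r$ the stock $\bar k$ is close to the golden rule, so saving alone cannot raise an agent's consumption by much.

\subsection{Taking Turns}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h:=1/r$ be an integer, and define
\[
N_0:=0,\qquad N_i:=N_{i-1}+\big\lceil2\cdot4^{N_{i-1}/\varepsilon_i}\big\rceil,\qquad \nu:=\frac{\varepsilon}{2N_n}.
\]
Let $z^i_t=\zeta$ for $hN_{i-1}\le t<hN_i$, and $z^i_t=0$ otherwise. Then $\gamma\sum_iz^i_t\le\bar C$, so $(\gamma\bds z^i)$ is feasible from $\bar k$.

Since $1-x\ge4^{-x}$ on $[0,\frac12]$, \eqref{eq:alphas} shows that agent $i$ reaches her turn with $D_t\ge4^{-N_{i-1}/\varepsilon_i}$. During her turn $D_t$ falls by at most one half, because $\alpha_i(\zeta)^s\ge1-sr\nu/\varepsilon\ge\frac12$ for $s\le hN_n$. As $u_i(\zeta)=1$,
\[
\W^i(\bds z^i)\ge\tfrac12\,4^{-N_{i-1}/\varepsilon_i}\,h(N_i-N_{i-1})\ge h>h\sqrt{1-\varepsilon_i}=\bar\W^i.
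\]
So the waste factor is at least $\gamma$. Taking $\varepsilon_i=1-\gamma/n$ and $h$ large proves (i).

For (ii), take $\varepsilon_i=2^{-i}$, so that $\sum_i(1-\varepsilon_i)>n-1$. Let $\kappa\ge0$ be the least integer with $2^{\kappa+1}\ge\max\{1/(1-a_0),\sqrt{M/C_*}\}$, and let $h=2^{\kappa+1}8^n$. Then \eqref{eq:small} holds, because $8n\le8^n$. Put $J_i:=2^{i+4}N_i$. We have $J_1=64$ and, for $i\ge2$,
\[
\log_2J_i\le i+6+2^{i+1}N_{i-1}\le2^{i+3}N_{i-1}=J_{i-1}.
\]
Hence $J_n\le\tw(n+3)$. The horizon is at most
\[
4h/\nu=2^\kappa8^nJ_n\le2^\kappa\tw(n+3)^2\le\tw(n+4+\kappa).\qedhere
\]
\end{proof}

Part (i) and Proposition \ref{prp:n} give the limit in Theorem \ref{thm:main}. For the lower bound there, apply (ii) with $f(k)=2\sqrt k$ and $\min\{n,\log^*H-5\}$ agents. If this number is below two, there is nothing to prove.

\subsection{Discussion}

For two agents, the examples in (i) can be made to satisfy all three conditions (P1)--(P3) under which ATD analyze stability. Condition (P1) is local regularity, and (P2), $\delta_i\le\delta_j$, holds by symmetry. Condition (P3) requires $f'$ to be at least a certain quadratic form in the $\omega$'s, $\delta$'s and $\eta$'s. A change in the unit of the good makes all of these as small as we like, and leaves $f'$ and the waste factor unchanged.

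Large losses do not need extreme parameters. Take $f(k)=2\sqrt k$, $n=2$, $\varepsilon_1=\varepsilon_2=\frac13$, $r=0.05$ and $\nu=0.02$. Then $\gamma=\frac43$, $\zeta>0.74$, and \eqref{eq:small} holds. All discount factors lie between $0.85$ and $0.999$, with $\beta=0.95$ and $\alpha_i(\zeta)\ge0.997$. Give $\zeta$ to the first agent for $17$ periods and to the second agent thereafter. Their utilities are at least
\[
\frac{1-0.997^{17}}{0.003}>16.5\qquad\text{and}\qquad\frac{0.85^{17}}{0.003}>21,
\]
while $\bar\W^i=20\sqrt{2/3}<16.4$. Both gain, although a quarter of consumption is discarded in every period.

The loss is a coordination failure. Maximize $\sum_i\W^i$ over the feasible profiles that give each agent at least $\W^i(\bds z^i)$. The maximizer is Pareto optimal, hence a precommitment equilibrium, and every agent strictly prefers it to the stationary one.

Inefficiency can also be detected from the local parameters alone.

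\begin{prop}
\label{prp:local}
Suppose that, at a stationary equilibrium, two agents $i\ne j$ satisfy
\[
(1-\sqrt\beta)(\omega_i+\omega_j)<(1+\sqrt\beta)(\delta_i+\delta_j).
\]
Then both can gain by exchanging small amounts of consumption at finitely many dates, with capital held at $\bar k$.
\end{prop}

The proof is in Appendix \ref{app:lower}. The condition does not involve $f''$, so local regularity does not exclude it. For identical agents it reads $\sigma<2\sqrt\beta(1+\sqrt\beta)\,e$, where $\sigma=-\bar c\,\phi''/\phi'$ and $e$ is the absolute elasticity of the discount rate $1/\alpha-1$ with respect to consumption. For $\beta$ near one, this is roughly $e>\sigma/4$.

\section{The Upper Bound}
\label{sec:upper}

Fix a stationary equilibrium of an economy with horizon at most $H$, and let \eqref{eq:waste} hold with $\gamma>2$. Choose units so that $\bar C=1$, and put
\[
C_t:=\gamma\sum_iz^i_t,\qquad x^i_t:=z^i_t/s_i,\qquad S^i_t:=\sum_{s<t}x^i_s,\qquad \mu:=\frac1{\gamma-1}.
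\]
Let $\E$ denote the average over agents with weights $s_i$, so that $\E x_t=C_t/\gamma$. The natural unit of time is $h:=\lfloor1/r\rfloor$. It satisfies $\beta/r<h\le1/r$, and $\beta^{-h}\ge1+hr/\beta>2$.

\subsection{A Single Agent}

We drop the index $i$ and write $u(x)$ for $u_i(s_ix)/u_i(s_i)$ and $\alpha(x)$ for $\alpha_i(s_ix)$. Then $u(1)=1$, $\alpha(1)=\beta$, and equilibrium utility is $1/r$. Let $D_t$ be the discount weights along $\bds x$. Concavity of $\log\alpha$ gives
\begin{equation}
\label{eq:jensen}
D_t\le\alpha(S_t/t)^t.
\end{equation}
For $1\le T\le\infty$, put $X_T:=\sum_{t<T}D_tx_t$. For finite $\tau$, let
\[
\tilde{\bds x}^\tau:=(\tfrac12,\ldots,\tfrac12,x_\tau,x_{\tau+1},\ldots)
\]
be the plan that consumes half the equilibrium level before $\tau$ and follows $\bds x$ afterwards.

\begin{lemm}
\label{lem:agent}
Suppose that $\W(\bds x)\ge1/r$.
\begin{enumerate}[label=\emph{(\roman*)}]
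\item $X_\infty\ge1/r$.
\item If $h\le\tau<\infty$, $S_\tau\le\tau/4$ and $\W(\tilde{\bds x}^\tau)\le1/r$, then $X_\tau\ge1/(8r)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $U(\theta):=u(\theta)/(1-\alpha(\theta))$, $A_T:=\sum_{t<T}D_tu(x_t)$ and $D_\infty:=0$. We claim that, for $\theta>0$,
\begin{equation}
\label{eq:claim}
A_T\ge(1-D_T)U(\theta)\quad\Longrightarrow\quad X_T\ge\theta A_T/u(\theta).
\end{equation}
The hypothesis says that the concave, strictly increasing function $u(x)-(1-\alpha(x))U(\theta)$, which vanishes at $\theta$, has nonnegative mean under the weights $(D_t)_{t<T}$. By Jensen's inequality, the mean $\hat x$ of $x_t$ under these weights is at least $\theta$. Jensen's inequality for $u$ then gives $A_T\le X_Tu(\hat x)/\hat x\le X_Tu(\theta)/\theta$. This proves \eqref{eq:claim}, and (i) is the case $\theta=1$, $T=\infty$.

For (ii), put $a:=\alpha(\frac12)$ and $q:=D_\tau/a^\tau$. Concavity of $\log\alpha$ gives $a^3\ge\alpha(\frac14)^2\beta$. With \eqref{eq:jensen}, this yields
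\[
q^2\le(a/\beta)^\tau\le1.
\]
The utility collected by $\tilde{\bds x}^\tau$ before $\tau$ is $\tilde A:=(1-a^\tau)U(\frac12)$. Since $u(\frac12)\ge\frac12$ and $\beta^\tau\le\frac12$,
\[
\tilde A=u(\tfrac12)\sum_{t<\tau}a^t\ge\tfrac12(a/\beta)^\tau\sum_{t<\tau}\beta^t\ge\frac{q^2}{4r}.
\]
The two plans have the same continuation utility $V$ at $\tau$, and $A_\tau+qa^\tau V\ge1/r\ge\tilde A+a^\tau V$. Eliminating $V$,
\[
A_\tau\ge(1-q)/r+q\tilde A.
\]
This has two consequences. First, $rA_\tau\ge1-q+q^3/4\ge\frac14$. Second, since $1/r\ge U(\frac12)$, we have $A_\tau\ge(1-D_\tau)U(\frac12)$. Now \eqref{eq:claim} with $\theta=\frac12$ gives $X_\tau\ge A_\tau/2\ge1/(8r)$.
\end{proof}

\subsection{Accumulation}

The function $G(b):=g(b)-b$ is the gain in net output from holding $\bar k+b$. It is strictly concave, with $G(0)=0$, $G'(0)=r/\beta$ and $G(-\bar k)=-1$. In particular, $\bar k<\beta/r<h$.

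If $G$ reaches the level $\mu$, let $b^\circ>0$ be the least solution of $G(b)=\mu$, and put
\[
\ell:=b^\circ/\mu,\qquad \tau:=\lfloor\ell\rfloor+1.
\]
Otherwise put $\ell=\tau=\infty$. In both cases, concavity gives
\begin{equation}
\label{eq:G}
\ell\ge\beta/r>\bar k,\qquad \tau\ge h,\qquad G(b)\le\mu+\max\{b,0\}/\ell.
\end{equation}
Let $b_t$ satisfy \eqref{eq:feas} for the aggregate $C_t$. The next two lemmas say that accumulation adds little before $\tau$, and that it can be imitated by individuals afterwards.

\begin{lemm}
\label{lem:before}
For finite $t$ with $1\le t\le\tau$, we have $b_t/\gamma\le2\mu t$ and
\[
\E S_t\le\mu\big(t+t(t-1)/\ell+h\big)\le\mu(2t+h).
\]
\end{lemm}

\begin{proof}
Let $B_t:=b_t+\sum_{s<t}C_s$. By \eqref{eq:feas} and \eqref{eq:G}, $B_0=0$ and $B_{t+1}\le B_t+1+\mu+\max\{B_t,0\}/\ell$. Since $(1+1/\ell)^s\le e^{s/\ell}\le1+2s/\ell$ for $0\le s\le\ell$,
\[
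B_t\le(1+\mu)\sum_{s<t}(1+1/\ell)^s\le(1+\mu)\big(t+t(t-1)/\ell\big).
\]
Now use $(1+\mu)/\gamma=\mu$, $t-1\le\ell$, $b_t\le B_t$ and $\gamma\,\E S_t\le B_t+\bar k$.
\end{proof}

\begin{lemm}
\label{lem:after}
If $\tau<\infty$, there are numbers $y^i\ge0$ with $\E y\le3\mu\tau$ such that every agent with $y^i\le\tau/2$ can deviate from the equilibrium to her plan $\tilde{\bds x}^\tau$.
\end{lemm}

\begin{proof}
For $t\ge\tau$, put
\[
e_t:=\frac{b_t+\ell}\gamma=\frac1\gamma\,b_t+\frac{\gamma-1}\gamma\,b^\circ.
\]
This is positive because $\ell>\bar k$. By concavity of $g$ and \eqref{eq:feas},
\[
g(e_t)\ge\frac{b_{t+1}+C_t-1}\gamma+\frac{\gamma-1}\gamma(b^\circ+\mu)=e_{t+1}+\sum_iz^i_t.
\]
So the return on the additional stock $e_t$ finances all the plans $\bds z^i$ from $\tau$ on. To divide this stock among the agents, let
\[
R_t:=\frac{g(e_t)}{e_t}>0,\qquad e^i_t:=\sum_{s\ge t}\frac{z^i_s}{R_t\cdots R_s}.
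\]
Iterating the previous inequality gives $\sum_ie^i_t\le e_t$. Since $g$ is concave and $g(0)=0$, it follows that
\[
g(e^i_t)\ge R_te^i_t=e^i_{t+1}+z^i_t.
\]
Put $y^i:=e^i_\tau/s_i$. Then $\E y\le e_\tau\le3\mu\tau$ by Lemma \ref{lem:before}.

Suppose that $y^i\le\tau/2$. Let agent $i$ hold the additional stock $b_t'=s_it/2$ for $t<\tau$, and $b'_t=e^i_t$ for $t\ge\tau$. Proposition \ref{prp:n} gives $s_i\le1/\gamma$. For $t<\tau$ we therefore have $0\le b'_t\le\ell/\gamma\le b^\circ$, so $g(b'_t)\ge b'_t\ge b'_{t+1}-s_i/2$. Thus \eqref{eq:feas} holds at these dates when she consumes $s_i/2$ and the others keep their equilibrium consumption. For $t\ge\tau$, it holds when she consumes $z^i_t$, by the last display.
\end{proof}

\subsection{Counting Turns}

We now inspect cumulative consumption at dates that grow like a tower. Let
\[
L_0:=8,\qquad L_{j+1}:=2^{L_j/2},\qquad T_j:=hL_j,\qquad m:=\max\{3,\log^*H\}.
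\]
The sequence $L_j=8,16,256,2^{128},\ldots$ at least doubles at each step. By induction, $L_j\ge\tw(j)^2$ for $j\ge2$. Hence $T_m\ge\max\{H^2,2^{128}\}$. Writing $t\wedge\tau:=\min\{t,\tau\}$, define for each agent
\[
Y:=S_{T_0\wedge\tau}+\sum_{j=0}^{m-1}2^{-L_j}S_{T_{j+1}\wedge\tau}+\sum_{T_m\le t<\tau}(1-1/H)^tx_t.
\]
Consider the following conditions on an agent.
\begin{enumerate}[label=(\alph*)]
\item $S_{T_j}\le T_j$ for every $j<m$ with $T_j<\tau$.
\item $Y<h/8$.
\item If $\tau<\infty$, then $S_\tau\le\tau/4$ and $y\le\tau/2$.
\end{enumerate}

No agent satisfies all three. Indeed, (a) and \eqref{eq:jensen} give $D_{T_j}\le\beta^{T_j}\le2^{-L_j}$ whenever $j<m$ and $T_j<\tau$. Since $D_t$ is decreasing and $D_t\le(1-1/H)^t$, (b) then yields
\[
X_\tau\le Y<1/(8r).
\]
If $\tau=\infty$, this contradicts Lemma \ref{lem:agent}(i). If $\tau<\infty$, then (c), Lemma \ref{lem:after} and the equilibrium property give $\W(\tilde{\bds x}^\tau)\le1/r$, and we contradict Lemma \ref{lem:agent}(ii).

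We bound the total share of the agents who violate each condition, using Markov's inequality and Lemma \ref{lem:before}. The dates in (a) satisfy $T_j\le\ell$, so the share violating (a) is at most
\[
\mu\sum_{j<m:\ T_j<\tau}\Big(1+\frac{T_j}\ell+\frac1{L_j}\Big)\le\mu(m+3).
\]
For (b), the first term of $Y$ has mean at most $17\mu h$. The second has mean at most $3\mu h\sum_{j\ge1}1/L_j\le\frac38\mu h$. Since $\E x_t\le\E S_{t+1}\le3\mu(t+1)$ in the third, its mean is at most
\[
3\mu(1-1/H)^{T_m}(T_mH+H^2)\le6\mu T_m^2e^{-\sqrt{T_m}}\le\mu/2.
\]
So $\E Y\le18\mu h$, and the share violating (b) is at most $144\mu$. Finally, if $\tau<\infty$, both $\E S_\tau$ and $\E y$ are at most $3\mu\tau$. The share violating (c) is thus at most $12\mu+6\mu$.

These shares must add up to at least one, so $\gamma-1=1/\mu\le m+165$. As $m\le\log^*H+2$, we have proved the following result, which completes the proof of Theorem \ref{thm:main}.

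\begin{thrm}
\label{thm:upper}
In an economy with horizon at most $H$ and any number of agents, every stationary equilibrium has waste factor at most $\log^*H+168$.
\end{thrm}

\subsection{Discussion}

The coefficient of $\log^*H$ is exactly one because each inspection date accounts for a share of about $1/\gamma$ of the agents, just as each turn does in Section \ref{sec:lower}. We have not optimized the additive constant. The bound improves on $n$ only in economies with many agents.

Neither upper bound extends to all precommitment equilibria. An agent who takes most of a large initial stock and little afterwards may prefer a modest permanent flow, while her partner prefers a small part of the initial stock to the whole flow.

\begin{prop}
\label{prp:nonstat}
For every $\gamma\ge4$ there is a two-agent economy with $f(k)=2\sqrt k$ and horizon $501\gamma^3$ that has, from some initial stock, a nonstationary precommitment equilibrium with waste factor at least $\gamma$.
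\end{prop}

The proof is in Appendix \ref{app:nonstat}. The initial stock exceeds the maximum sustainable level, so it lies outside the interval to which ATD restrict the state.

\section{Concluding Remarks}
\label{sec:concl}

Under decreasing marginal impatience, precommitment does not remove the inefficiency of sharing a stock. A stationary equilibrium can equate all marginal rates of substitution, satisfy the regularity conditions of ATD, and still waste almost half of the consumption of two agents. With at most $n$ agents and horizon at most $H$, the worst waste factor of a stationary equilibrium is $\min\{n,\log^*H\}+O(1)$. The worst case over nonstationary equilibria is at least of order $H^{1/3}$ when large initial stocks are allowed, and we have not determined its exact order.

\appendix

\section{Wasteful Equilibria: Proofs}
\label{app:lower}

\subsection{Proof of Lemma \ref{lem:example}}

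\emph{Assumptions.} The function $\psi$ is smooth, with $-1<\psi'<0<\psi''$, $\psi(1)=\nu$, $\inf\psi=\nu/2$ and $1-y\le\psi(y)\le2$ for $y\ge0$. Write $\bar y:=1-\varepsilon_i$. Then $\psi(\bar y)\ge\varepsilon_i$ and $\psi(0)\le\psi(\bar y)+\bar y\le\psi(\bar y)/\varepsilon_i$. These facts give \eqref{eq:alphas} and
\[
1-\bar\alpha_i\ge r\nu/4,\qquad 0<\alpha_i'\le\frac r{\zeta\varepsilon}.
\]
By \eqref{eq:small}, $\alpha_i(0)\ge a_0$. So (U1)--(U4) and (T1)--(T2) hold, with the stated horizon.

\emph{Equilibrium.} On $[a_0,1]$, the supremum defining $\pi(a)$ is attained at $b=k(a)-\bar k$. Hence $\pi'(a)=f(k(a))-f(\bar k)$ and
\[
\pi(\beta)=\pi'(\beta)=0,\qquad \pi''(a)=\frac1{a^3|f''(k(a))|}\le2M.
\]
Therefore $\pi(a)\le M(a-\beta)^2$.

For $y\ge1$ we have $|\psi'(y)|\le\frac12$, and convexity gives $y|\psi'(y)|\le\psi(0)\le2$. So $y\psi'(y)^2\le1$ for all $y\ge0$, which means that $\psi$ is $2$-Lipschitz as a function of $\sqrt y$. With $y=c/\zeta$, it follows that
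\[
|\alpha_i(c)-\beta|\le\frac{2r}\varepsilon\big|\sqrt y-\sqrt{\bar y}\big|.
\]
Since $\bar\W^i=\sqrt{\bar y}/r$, we also have
\[
p_i=\frac1{\zeta\sqrt{\bar y}}\Big(\frac12+\frac{\bar y\,|\psi'(\bar y)|}{\psi(\bar y)}\Big)\le\frac1{\zeta\varepsilon\sqrt{\bar y}}.
\]
Combining these estimates with \eqref{eq:small},
\[
p_i\,\pi(\alpha_i(c))\le\frac{4Mr^2}{\zeta\varepsilon^3}\,\frac{(\sqrt y-\sqrt{\bar y})^2}{\sqrt{\bar y}}\le\frac{(\sqrt y-\sqrt{\bar y})^2}{2\sqrt{\bar y}}.
\]
The last expression is the right side of \eqref{eq:verify}, so Lemma \ref{lem:verify} applies.

\emph{Uniqueness.} By \eqref{eq:euler}, another stationary equilibrium would have a common discount factor $a\ne\beta$ in $[1-r/\varepsilon,1)$, and capital $k(a)$. Every agent's consumption would differ from $\bar c^i$ in the same direction, by at least $\zeta\varepsilon|a-\beta|/r$. On this interval, the derivative of $f(k(a))-k(a)$ is $(1-a)\pi''(a)\in(0,2Mr/\varepsilon]$. Hence $\zeta\varepsilon^2\le2Mr^2$, contrary to \eqref{eq:small}.

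\emph{Local regularity.} By \eqref{eq:small} and the definition of $M$,
\[
\delta_i(f'-1)\le\frac{r^2}{\zeta\varepsilon\beta^2}\le\frac1{8M\beta^2}<\frac1{2M\beta^2}\le\frac{|f''|}{f'}.\qquad\qed
\]

\subsection{Proof of Proposition \ref{prp:local}}

Let $\bds\xi$ have finite support, and put $\Xi_t:=\sum_{s<t}\xi_s$. Expanding \eqref{eq:identity} as $\theta\to0$,
\[
\frac{\W^i(\bar c^i+\theta\bds\xi)-\bar\W^i}{p_i}=\theta\sum_t\beta^t\xi_t+\frac{\theta^2}2Q_i(\bds\xi)+o(\theta^2),
\]
where
\[
Q_i(\bds\xi)=\sum_t\beta^t\big[2\delta_i\xi_t\Xi_t-(\omega_i-\delta_i)\xi_t^2\big]=\sum_t\beta^t\big[(1-\beta)\delta_i\Xi_{t+1}^2-\omega_i\xi_t^2\big].
\]
The second equality uses $2\xi_t\Xi_t=\Xi_{t+1}^2-\Xi_t^2-\xi_t^2$.

We use the usual test sequences for Hardy's inequality. Let $\Xi_{t+1}=\beta^{-t/2}$ on a block of $L$ consecutive dates, and $\Xi_{t+1}=0$ elsewhere. Then
\[
\sum_t\beta^t\Xi_{t+1}^2=L,\qquad \sum_t\beta^t\xi_t^2=1+\beta+(L-1)(1-\sqrt\beta)^2.
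\]
By hypothesis, $Q_i+Q_j>0$ for large $L$. Two well separated blocks span a plane on which $Q_i+Q_j$ is positive definite. Choose $\bds\xi\ne0$ in this plane with $\sum_t\beta^t\xi_t=0$. Transfer $\theta\bds\xi$ from $j$ to $i$, together with an additional $\theta^2(Q_j-Q_i)/4$ at date $0$. Each agent's gain, divided by $p_i$ or $p_j$ respectively, is $\theta^2(Q_i+Q_j)/4+o(\theta^2)$. \qed

\section{Nonstationary Equilibria: Proof of Proposition \ref{prp:nonstat}}
\label{app:nonstat}

We first construct a strict equilibrium for limiting preferences, and then perturb them so that (U1)--(U4) hold. Put $\zeta=1/\gamma$, $r=\zeta/10$, $\beta=1-r$, $\Lambda=500\gamma^2$ and $H=501\gamma^3$. Let
\[
u_1(c)=c,\quad \alpha_1(c)=\min\Big\{\frac12+\frac c{2\zeta},\,1-\frac1H\Big\},\quad u_2(c)=c+2\sqrt c,\quad \alpha_2\equiv\beta.
\]

\emph{The candidate.} Let $(\hat k_t,\hat c^2_t)_{t\ge1}$ be the optimal path of agent 2 alone from $\hat k_1=9/4$. In this standard one-sector model, consumption is positive, the Euler equation holds, and $\hat k_t$ decreases to $\beta^2$ (Stokey, Lucas and Prescott, 1989, Section 6.1). In particular, $\hat c^2_t\le f(9/4)=3$. Define $\hat c^2_0$ by
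\[
u_2'(\hat c^2_0)=\tfrac23\beta\,u_2'(\hat c^2_1)=:\lambda.
\]
Since $\beta\ge0.975$, we have $\lambda\ge1.025$, so $0<\hat c^2_0\le1600$. Let $\hat{\bds c}^1:=(\Lambda,0,0,\ldots)$, and define $k_0$ by $f(k_0)=\Lambda+\hat c^2_0+9/4$.

Put $q_t:=\prod_{s=1}^t1/f'(\hat k_s)$. Then $\beta^tu_2'(\hat c^2_t)=\lambda q_t$, $q_t\to0$ geometrically, and $q_t\ge\frac32\beta^{t-1}$ for $t\ge1$. For any feasible profile, with $b_t:=k_t-\hat k_t$, concavity of $f$ and $u_2$ gives
\begin{gather}
\label{eq:prices}
\sum_{s\ge0}q_s(C_s-\hat C_s)\le0,\qquad \sum_{s\ge t}q_s(C_s-\hat C_s)\le q_{t-1}b_t\quad(t\ge1),\\
\label{eq:two}
\W^2(\bds c^2)-\W^2(\hat{\bds c}^2)\le\lambda\sum_tq_t(c^2_t-\hat c^2_t).
\end{gather}
The last inequality is strict unless $\bds c^2=\hat{\bds c}^2$.

\emph{Step 1: $\hat{\bds c}^1$ is the unique best reply to $\hat{\bds c}^2$.} Along any reply, \eqref{eq:prices} gives $b_t\ge0$. For $t\ge1$,
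\[
c^1_t+b_{t+1}\le f(\hat k_t+b_t)-f(\hat k_t)\le2\sqrt{\beta^2+b_t}-2\beta.
\]
If $b_t\ge4r$, the right side is at most $b_t$. Otherwise it is at most $b_t/\beta\le\zeta/2$, and then $\alpha_1(c^1_t)\le\frac34$. In both cases,
\[
c^1_t+\tfrac43\alpha_1(c^1_t)b_{t+1}\le\tfrac43b_t.
\]
At $t=1$ the left side is at most $\frac89b_1$, because $f'(\hat k_1)=\frac23$. Telescoping, utility from date $1$ on is at most $\frac89b_1$. Since $c^1_0\le\Lambda-b_1$, we obtain $\W^1\le\Lambda-b_1/9$, and $\W^1=\Lambda$ only for $\hat{\bds c}^1$.

\emph{Step 2: the candidate is a strict local optimum.} Let $\mathcal K$ be the compact set of feasible profiles with $c^1_t\le\zeta/2$ for $1\le t\le T$, and let $\Sigma:=\W^1+\W^2/\lambda$. By \eqref{eq:prices} and \eqref{eq:two},
\[
\Sigma(\bds c)-\Sigma(\hat{\bds c})\le\sum_{t\ge1}(D_t-q_t)c^1_t,
\]
where $D_t$ are the weights of agent 1. Let $t^*\in(T,\infty]$ be the first positive date with $c^1_t>\zeta/2$. For $1\le t\le t^*$ we have $D_t\le(3/4)^{t-1}<q_t$. If $t^*<\infty$, the terms from $t^*$ on sum to at most
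\[
(3/4)^{t^*-1}Hf(k_0)-\beta^{t^*-1}\zeta/2,
\]
which is negative once $T$ is large. Fix such a $T$. Then $\Sigma(\bds c)\ge\Sigma(\hat{\bds c})$ forces $c^1_t=0$ for $t\ge1$, $\bds c^2=\hat{\bds c}^2$, and finally $c^1_0=\Lambda$. So $\hat{\bds c}$ is the unique maximizer of $\Sigma$ on $\mathcal K$.

\emph{Step 3: perturbation.} For small $\theta>0$, replace the preferences by
\begin{gather*}
u_1(c)=c^{1-\theta},\qquad \alpha_1(c)=1-\frac1H-\frac{v+\sqrt{v^2+\theta^2}}2,\qquad v:=\frac12-\frac1H-\frac c{2\zeta},\\
u_2(c)=c^{1-\theta}+2\sqrt c,\qquad \alpha_2(c)=\beta+\frac{\theta c}{1+c}.
\end{gather*}
These define an economy with horizon $H$. As $\theta\to0$, payoffs converge to the limiting ones, uniformly on the feasible set. Let $\bds c_\theta$ maximize the perturbed $\Sigma$ on $\mathcal K$. By Step 2, $\bds c_\theta\to\hat{\bds c}$ in the product topology.

Deviations of agent 2 from $\bds c_\theta$ remain in $\mathcal K$, so they are not profitable. Let $\bds d_\theta$ be a best reply of agent 1 to $\bds c^2_\theta$. Every limit point of $\bds d_\theta$ is feasible together with $\hat{\bds c}^2$ and has utility at least $\Lambda$. By Step 1, $\bds d_\theta\to\hat{\bds c}^1$. For small $\theta$ we therefore have $(\bds d_\theta,\bds c^2_\theta)\in\mathcal K$, so this reply is not profitable either. Hence $\bds c_\theta$ is an equilibrium. It is nonstationary because $f(k_0)<k_0$.

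\emph{Step 4: waste.} Let $\bds z^1=(\zeta,\zeta,\ldots)$ and $\bds z^2=(500\gamma,0,0,\ldots)$. The aggregate $\gamma(\bds z^1+\bds z^2)=(\Lambda+1,1,1,\ldots)$ is feasible, with $k_t=1$ for $t\ge1$. For the limiting preferences,
\[
\W^1(\bds z^1)=H\zeta>\Lambda=\W^1(\hat{\bds c}^1),\qquad \W^2(\bds z^2)>500\gamma>u_2(1600)+\frac{u_2(3)}r\ge\W^2(\hat{\bds c}^2).
\]
These strict inequalities persist at $\bds c_\theta$ for small $\theta$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Alcal\'a, L., F. Tohm\'e, and C. Dab\'us (2016). Strategic growth with recursive preferences: Decreasing marginal impatience. arXiv:1608.06959.
\item Amir, R. and N. Nannerup (2006). Information structure and the tragedy of the commons in resource extraction. \emph{Journal of Bioeconomics 8}(2), 147--165.
\item Ba\c{s}ar, T. and Q. Zhu (2011). Prices of anarchy, information, and cooperation in differential games. \emph{Dynamic Games and Applications 1}(1), 50--73.
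\item Chiarella, C., M. C. Kemp, N. V. Long, and K. Okuguchi (1984). On the economics of international fisheries. \emph{International Economic Review 25}(1), 85--92.
\item Das, M. (2003). Optimal growth with decreasing marginal impatience. \emph{Journal of Economic Dynamics and Control 27}(10), 1881--1898.
\item Debreu, G. (1951). The coefficient of resource utilization. \emph{Econometrica 19}(3), 273--292.
\item Epstein, L. G. (1987). A simple dynamic general equilibrium model. \emph{Journal of Economic Theory 41}(1), 68--95.
\item Kochov, A. and Y. Song (2023). Intertemporal hedging and trade in repeated games with recursive utility. \emph{Econometrica 91}(6), 2333--2369.
\item Koutsoupias, E. and C. Papadimitriou (1999). Worst-case equilibria. In \emph{STACS 99}, pp. 404--413. Springer.
\item Kulkarni, A. A. (2019). The efficiency of generalized Nash and variational equilibria. arXiv:1908.00702.
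\item Lehrer, E. and A. Pauzner (1999). Repeated games with differential time preferences. \emph{Econometrica 67}(2), 393--412.
\item Leitmann, G. and H. Stalford (1971). A sufficiency theorem for optimal control. \emph{Journal of Optimization Theory and Applications 8}(3), 169--174.
\item Lucas, R. E. and N. Stokey (1984). Optimal growth with many consumers. \emph{Journal of Economic Theory 32}(1), 139--171.
\item Mantel, R. R. (1999). Optimal economic growth with recursive preferences: Decreasing rate of time preference. \emph{Econ\'omica 45}(2), 331--348.
\item Stokey, N., R. E. Lucas, and E. C. Prescott (1989). \emph{Recursive Methods in Economic Dynamics}. Harvard University Press.
\end{list}

\end{document}
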